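\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}

\title{Fused Density Estimation Without an Oracle:\\ The Loss Along the Whole Path, at Every Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fused density estimator maximizes the likelihood with a total variation penalty on the log-density. Bassett and Sharpnack proved that its squared Hellinger risk on a geometric network is $O(n^{-2/3})$, provided the true log-density has bounded variation and the penalty is set with knowledge of that density. We remove both provisos and replace the upper bound by a characterization. For every density on every connected network, an explicit deterministic function gives the realized loss at all penalties simultaneously. The result holds up to absolute constants and a nearly parametric remainder, with exponential tails. We also give a rule that chooses the penalty from the data and, in the same sense, does as well as the best penalty for the sample at hand. In particular we obtain a necessary and sufficient condition for the rate $n^{-2/3}$, which many vanishing and unbounded densities satisfy.
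\end{abstract}

\section{Introduction}

A histogram is only as good as its bins. One way to let the data choose them is to maximize the likelihood with a penalty $\lambda\TV(\log f)$. Bassett and Sharpnack \cite{BS} call the result the fused density estimator (FDE). They define it on geometric networks, such as road systems, and reduce it to a sparse quadratic program. On an interval it is a form of the taut string \cite{MvdG,DK}.

The main theorem of \cite{BS} concerns a fixed density $f_0$ with $\TV(\log f_0)<\infty$. It provides penalties $\lambda_n$, built from both $f_0$ and the sample, for which the squared Hellinger risk is $O(n^{-2/3})$. It does not cover densities that vanish or are unbounded, it does not say when the bound is attained, and its penalty cannot be computed.

Later work on total variation penalized log-splines \cite{Bak,HAL} treats higher orders of smoothness, again over classes of bounded log-densities. More is known in regression. There are nearly parametric risk bounds \cite{GLCS} and pointwise limit laws \cite{GGC} at piecewise constant signals, and local error bounds that follow from a minmax formula \cite{Cha}. For monotone densities, Birg\'e \cite{Birge} bounded the $L_1$ risk of the Grenander estimator by a functional of the individual density. We look for such a functional for the FDE, without any shape restriction, and require it to bound the loss from both sides.

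\noindent{\bf Contribution 1.} We determine the Hellinger loss of the FDE at every density and at all penalties simultaneously, on networks with or without cycles (Theorem \ref{Main}).

For kernel estimators, Devroye and Lugosi \cite{DL} found a data-driven bandwidth whose $L_1$ risk is asymptotically within a constant of the best, at every density. For total variation regression, cross-validation is known to recover the standard rates up to logarithms \cite{CC}. We show that the FDE can be tuned by Lepski's method \cite{LMS}, with thresholds that involve neither the density nor the network.

\noindent{\bf Contribution 2.} We give a data-driven penalty whose loss is within a constant factor of that of an oracle who sees both $f_0$ and the sample, up to a nearly parametric remainder (Theorem \ref{Tuning}).

These two results reduce questions about rates to deterministic calculations.

\noindent{\bf Contribution 3.} We characterize the densities at which the FDE can attain $n^{-2/3}$. They include every piecewise monotone density with a logarithmic moment of order greater than two, and this exponent cannot be lowered.

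\subsection{Problem Statement}

Let $G$ be a connected geometric network with $m$ edges. Each edge is a compact interval joining two distinct nodes, and $dx$ is length measure. Functions are defined at every point, including the nodes, and $\TV(g)$ is the sum of the pointwise variations of $g$ over the closed edges. An \emph{interval} means a subinterval of one edge, of any type and possibly a single point.

We observe an iid sample of size $n$ from an arbitrary density $f_0$ on $G$, with empirical measure $P_n$. The FDE is $\hat f_\lambda=e^{g}$, where $g$ solves
\begin{equation}\label{fde}
\min_g\; -P_n(g)+\lambda\TV(g)\quad\text{subject to}\quad\int e^g\,dx=1 .
\end{equation}
Almost surely the observations are distinct and avoid the nodes. The FDE then exists for all $\lambda>1/(2n)$ and has finitely many constant pieces \cite[Section 2]{BS}. We always take $\lambda$ in this range. The loss is $h^2(f,f_0)=\frac12\int(\sqrt f-\sqrt{f_0})^2$.

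The \emph{population FDE} $f_\lambda$ is defined by \eqref{fde} with $\int gf_0$ in place of $P_n(g)$. It exists for every $f_0$ (Appendix \ref{ProofsComp}). Both solutions are unique up to null sets, and any minimizing versions may be used.

We write $\lesssim$ and $\asymp$ for bounds with absolute constants, unless we say otherwise. The network enters our remainder terms only through
\[
\kappa=1\quad\text{if }m=1,\qquad \kappa=m\log(en)\quad\text{if }m\ge2 .
\]

\section{Computation}\label{Comp}

This section defines the tuning rule and states the deterministic facts that explain why it works. The proofs are in Appendix \ref{ProofsComp}.

\subsection{The Tuning Rule}

Compute the FDE at the penalties $\lambda_j=2^{-j}n^{-1/2}$, $j\ge0$, that exceed $1/(2n)$. This takes $O(\log n)$ of the quadratic programs in \cite{BS}. For a constant $K$, put
\begin{equation}\label{rule}
\hat\lambda=\max\Big\{\lambda_j:\ h(\hat f_{\lambda_j},\hat f_{\lambda_l})\le \frac{K}{n\lambda_l}\ \text{ for all } l>j\Big\}.
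\end{equation}
The smallest grid point always qualifies. The rule needs no sample splitting.

\subsection{Additional Properties of FDEs}

It is convenient to count observations. Put
\[
\tau=n\lambda,\qquad v=nf_0,\qquad u_\tau=nf_\lambda,\qquad \hat u_\tau=n\hat f_\lambda,
\]
and drop the subscript when $\tau$ is fixed. Define the measures $N=nP_n$, $M=v\,dx$, $U=u\,dx$ and $\xi=N-M$. For a function $a$ and a set $A$, write $a(A)=\int_Aa$. With $H(a,b)=\int(\sqrt a-\sqrt b)^2$, the rescaled loss and bias are
\[
L(\tau)=H(\hat u_\tau,v),\qquad B(\tau)=H(u_\tau,v).
\]
We call $a=e^g$ a \emph{solution for} $(\mu,\tau)$ if $g$ minimizes
\begin{equation}\label{uncon}
\int e^g\,dx-\int g\,d\mu+\tau\TV(g)
\end{equation}
over all functions of bounded variation. Optimizing over constant shifts of $g$, as in \cite{Silverman,BS}, shows that $\hat u_\tau$ and $u_\tau$ are solutions for $(N,\tau)$ and $(M,\tau)$.

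\begin{lemma}\label{First}
Let $a$ be a solution for $(\mu,\tau)$, and let $I$ be an interval.
\begin{enumerate}
\item[(i)] If $I$ contains no node, then $|a(I)-\mu(I)|\le2\tau$.
\item[(ii)] Suppose $y<y'<w$ lie on an edge, in either orientation, and $a(y)<a(y')$. Then $\int\phi a\le\int\phi\,d\mu$ for some $\phi\ge0$ that vanishes off $(y,w)$, is nondecreasing on $(y,w)$, and equals $1$ on $[y',w)$.
\item[(iii)] If $\int_I|u-v|<2\tau$, then $u$ is monotone on $I$. If $m=1$, $I$ contains a node and $\int_I|u-v|<\tau$, then $u$ is constant on $I$.
\item[(iv)] Let $\sigma=\pm1$ and $c>0$. Each component $A\ne G$ of $\{\sigma\hat u>\sigma c\}$ satisfies $\sigma(\hat u(A)-N(A))\le-\tau$.
\end{enumerate}
\end{lemma}

The next lemma compares two solutions. The integer in it is a signed count of boundary points. Such counts also underlie the minmax formula of Chatterjee and Ghoshal \cite{CG} for a single fit on a finite graph.

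\begin{lemma}\label{Two}
Let $a$ and $b$ be solutions for $(\mu,\tau)$ and $(\mu',\tau')$, and let $\sigma=\pm1$. For almost every $s\in(0,1)$, the set $\{\sigma(a-b)>sb\}$ is a finite union of intervals, and for each of its components $A$ there is an integer $j$ with
\[
\sigma\big(a(A)-\mu(A)\big)\le j\tau,\qquad j\tau'\le\sigma\big(b(A)-\mu'(A)\big).
\]
\end{lemma}

We measure the noise as follows. For a family $\cI$ of intervals, a finite measure $\nu\ge M$ and $d\ge0$, let
\[
Z_s(\cI,\nu,d)=\sup\sum_i\big(|\xi(I_i)|-s\nu(I_i)-d\big)_+,\qquad Z(\cI,\nu,d)=\int_0^1Z_s(\cI,\nu,d)\,ds,
\]
where the supremum is over finite disjoint subfamilies of $\cI$. Let $\cI_{\rm all}$ contain all intervals. Let $\cI_{\rm end}$ contain those that reach an end of their edge if $m\ge2$, and be empty if $m=1$. Put
\[
\Xi_s(\tau)=Z_s(\cI_{\rm all},M,\tau/2)+Z_s(\cI_{\rm end},M,0),\qquad \Xi(\tau)=\int_0^1\Xi_s(\tau)\,ds .
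\]
The function $\Xi$ is nonincreasing, and we will show that it is at most of order $n/\tau^2+\kappa$.

\begin{proposition}[Comparison Property]\label{Compare}
For all $1/2<\tau\le\tau'$,
\[
L(\tau)\lesssim L(\tau')+\Xi(\tau)\qquad\text{and}\qquad B(\tau)\lesssim L(\tau)+\Xi(\tau).
\]
\end{proposition}

The first bound gives the price of undersmoothing, which is what Lepski's method needs. The second limits how much of the bias the noise can cancel.

\section{Statistical Rates}\label{Rates}

We state the two main theorems first, then draw consequences for particular densities, and finally discuss the remainder. Full proofs are in Appendix \ref{ProofsRates}.

\subsection{Matching Upper and Lower Bounds}

For $x$ in a closed edge $e$, define the window and the \emph{local sample size}
\[
W(x,r)=\Big\{y\in e:\ n\Big|\int_x^yf_\lambda\Big|<r\Big\},\qquad
k(x)=\sup\big\{r\in[1,n]:\ \osc_{W(x,r)}\log f_\lambda\le r^{-1/2}\big\}.
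\]
Here $\osc$ is supremum minus infimum, and $k(x)=1$ if no $r$ qualifies. Thus $k(x)$ is roughly the number of observations that can be pooled near $x$ before a change in $f_\lambda$ becomes detectable. Set
\[
\Psi_n(\lambda)=h^2(f_\lambda,f_0)+\frac1{(n\lambda)^2}+\int_G\frac{f_\lambda(x)}{k(x)}\,dx .
\]
The first term is the bias. The second accounts for spurious bins, and has the order of the energy of a Brownian taut string \cite{LS}. The third accounts for the bins needed to follow $f_\lambda$. Writing $D(\tau)=\int u/k$, we have $n\Psi_n=B/2+n/\tau^2+D$.

\begin{theorem}\label{Main}
There is an absolute constant $C$ with the following property. For every connected network, every density $f_0$, every $n$ and every $t\ge0$, with probability at least $1-e^{-t}$,
\[
\frac1C\,\Psi_n(\lambda)-\frac{\kappa+t}{n}\ \le\ h^2(\hat f_\lambda,f_0)\ \le\ C\Big(\Psi_n(\lambda)+\frac{\kappa+t}{n}\Big)\qquad\text{for all }\lambda>\frac1{2n}.
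\]
\end{theorem}

\begin{theorem}\label{Tuning}
There are absolute constants $K$ and $C$ such that, in the same generality, the penalty \eqref{rule} satisfies
\[
h^2(\hat f_{\hat\lambda},f_0)\le C\Big(\inf_{\lambda>1/(2n)}h^2(\hat f_\lambda,f_0)+\frac{\kappa+t}{n}\Big)
\]
with probability at least $1-e^{-t}$.
\end{theorem}

Integrating the tails gives
\begin{equation}\label{risk}
\E h^2(\hat f_{\hat\lambda},f_0)+\frac\kappa n\ \asymp\ \inf_{\tilde\lambda}\E h^2(\hat f_{\tilde\lambda},f_0)+\frac\kappa n\ \asymp\ \inf_\lambda\Psi_n(\lambda)+\frac\kappa n ,
\end{equation}
where $\tilde\lambda$ may depend on both $f_0$ and the sample. So on a fixed network, some choice of penalty has risk $O(n^{-2/3})$ \emph{if and only if} $\inf_\lambda\Psi_n(\lambda)=O(n^{-2/3})$, and in that case $\hat\lambda$ is such a choice.

\emph{Proof Sketch.} We write Hellinger distance as an integral over levels $s$ of relative error and apply Lemma \ref{Two} at each level. This avoids any bound on the densities. It gives the first part of the next lemma. For the other parts, we count intervals on which the FDE is forced to follow the noise.

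\begin{lemma}\label{Fixed}
There are absolute constants $C_1,C_2$ such that the following hold for fixed $\tau>1/2$ and $y\ge\kappa$.
\begin{enumerate}
\item[(i)] If $n\Psi_n(\tau/n)\le y$, then $L(\tau)\lesssim y$ with probability at least $1-2e^{-y}$.
\item[(ii)] If $n/\tau^2\ge C_1y$, then with probability at least $1-e^{-y}$, $L(\tau')>y$ for all $\tau'\in(1/2,\tau]$.
\item[(iii)] If $B(\tau)+n/\tau^2\le y$ and $D(\tau)\ge C_2y$, then $L(\tau)>y$ with probability at least $1-e^{-y}$.
\end{enumerate}
\end{lemma}

The Comparison Property supplies the lower bound for the bias term. It also carries these estimates from single penalties to the whole path.

\subsection{Guarantees for Particular Densities}

\begin{corollary}\label{BV}
For every $f_0$ and $\lambda$,
\[
\Psi_n(\lambda)\lesssim\inf_q\big\{\KL(f_0,q)+\lambda\TV(\log q)\big\}+(n\lambda)^{-2}+n^{-1},
\]
where $q$ ranges over positive densities and $\KL$ is Kullback--Leibler divergence. For $1\le V\le n$, the minimax risk over $\{f_0:\TV(\log f_0)\le V\}$ has order $(V/n)^{2/3}$, with constants depending only on $m$. The estimator $\hat f_{\hat\lambda}$ attains this order for all such $V$.
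\end{corollary}

Taking $q=f_0$ and $\lambda=n^{-2/3}$ recovers the theorem of \cite{BS} with a deterministic penalty. The minimax lower bound is a routine application of Assouad's lemma. The next result covers, for example, all beta densities.

\begin{corollary}\label{Piecewise}
Suppose that $G$ splits into finitely many intervals on which $f_0$ is monotone, and that $\int f_0(\log_+f_0)^\beta<\infty$ for some $\beta>2$. Then the FDE has risk $O(n^{-2/3})$, both at $\lambda=n^{-2/3}$ and at $\hat\lambda$.
\end{corollary}

The lower bound in Theorem \ref{Main} also identifies rates on either side of $n^{-2/3}$.

\begin{corollary}\label{Examples}
On an interval, the risk of $\hat f_{\hat\lambda}$ and the least risk of any tuning of the FDE both have the following exact orders, with constants depending on $f_0$:
\begin{enumerate}
\item[(i)] $n^{-1}\log n$, if $f_0$ is a positive step function with exactly one jump;
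\item[(ii)] $n^{-\log6/\log12}$, if $\log f_0$ is the Cantor function on $[0,1]$ plus a constant;
\item[(iii)] $n^{-\gamma/(1+\gamma)}$ for $0<\gamma<2$, and $n^{-2/3}\log n$ for $\gamma=2$, if $f_0(x)\propto x^{-1}\log^{-1-\gamma}(1/x)$ on $(0,e^{-1-\gamma}]$.
\end{enumerate}
\end{corollary}

The case $\gamma=2$ shows that Corollary \ref{Piecewise} fails for every $\beta<2$.

\subsection{Dependence on the Network}

The remainder $\kappa/n$ is negligible at the scale $n^{-2/3}$ as long as $m=o(n^{1/3}/\log n)$. Our results say nothing once $m$ is comparable to $n/\log n$.

Some such remainder is necessary in Theorem \ref{Main}. Take the uniform density on a star with center $o$ and $m$ equal edges, where $2\le m\le n/\log n$, and let $\tau^2=C(n/m)\log m$. For large $C$, the Bernstein and Dvoretzky--Kiefer--Wolfowitz inequalities give $\sup_I|\xi(I)|\le\tau$ with probability at least $1/2$. On this event $\xi(g)=\xi(g-g(o))\le\tau\TV(g)$ for all $g$, so a constant minimizes \eqref{uncon}. The loss is then zero, although $n\Psi_n\ge m/(C\log m)$. Hence $\kappa$ is optimal up to logarithmic factors.

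We have not optimized any constants, and $K$ would need numerical calibration in practice.

\appendix
\section{Appendix: Proofs}

We repeatedly use a form of the integral representation of $f$-divergences \cite{LV}. For numbers $a,b\ge0$ and a fixed $c>0$,
\begin{equation}\label{levels}
\int_0^1\big(|a-b|-csb\big)_+\,ds\ \asymp\ \min\Big\{|a-b|,\frac{(a-b)^2}{b}\Big\}\ \asymp\ (\sqrt a-\sqrt b)^2,
\end{equation}
with constants depending only on $c$. We also use the triangle inequality for $\sqrt H$ without comment.

\subsection{Proofs from Section \ref{Comp}}\label{ProofsComp}

\emph{Existence of $f_\lambda$.} Split $G$ into finitely many intervals of probability at most $\lambda/2$, and let $\bar f$ be the corresponding histogram of $f_0$. If $\int e^g=1$, then
\[
\int gf_0\le\int g\bar f+\frac\lambda2\TV(g)\le\int\bar f\log\bar f+\frac\lambda2\TV(g).
\]
So a minimizing sequence has uniformly bounded variation. By normalization and connectedness it is uniformly bounded. Helly's selection theorem, dominated convergence and lower semicontinuity of $\TV$ give a minimizer. Uniqueness almost everywhere follows from strict convexity of the first term of \eqref{uncon}. \qed

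\emph{Proof of Lemmas \ref{First} and \ref{Two}.} Let $g$ have bounded variation, and suppose $g(y)>g(y')$ for two points of an edge. Starting from $y$, write $g=g(y)+g^\uparrow-g^\downarrow$ in terms of its positive and negative variations. We call $\phi=1-g^\downarrow/g^\downarrow(y')$ a \emph{ramp for} $g$. It moves monotonically from $1$ at $y$ to $0$ at $y'$. For small $\epsilon>0$, replacing $g$ by $g-\epsilon\phi$ lowers the variation between $y$ and $y'$ by $\epsilon$.

Now suppose $\phi:G\to[0,1]$ has bounded variation and is a ramp for $\sigma\log a$ on each of $p$ closed intervals with disjoint interiors. Then
\[
\TV(\log a-\sigma\epsilon\phi)\le\TV(\log a)+\epsilon(\TV(\phi)-2p).
\]
Optimality in \eqref{uncon} gives, as $\epsilon\downarrow0$,
\begin{equation}\label{ramp}
\sigma\Big(\int\phi a\,dx-\int\phi\,d\mu\Big)\le\tau\big(\TV(\phi)-2p\big).
\end{equation}

For (i), take $\phi=\one_I$ and $p=0$. For (ii), use one ramp between $y$ and $y'$, so that $\TV(\phi)=2$ and $p=1$. For (iii), a function that is not monotone has a strict peak or valley on some three points. Two ramps then give $\TV(\phi)=p=2$, and hence $\int_I|u-v|\ge2\tau$. If $m=1$ and $u$ is not constant on an interval containing a node, extend one ramp by the value $1$ up to that node. This gives $\TV(\phi)=p=1$ and $\int_I|u-v|\ge\tau$.

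We turn to Lemma \ref{Two}. Its set is a strict superlevel set of $\sigma\log a-\sigma\log b$. On each edge, a function of bounded variation is a Lipschitz function composed with a monotone one. Almost every level of a Lipschitz function on a compact interval has finitely many preimages. So for almost every $s$ the set is a finite union of intervals.

Fix a component $A$. A \emph{cut} is a point $x$, together with one side of $x$ in an edge, such that $\one_A(y)\ne\one_A(x)$ for all nearby $y$ on that side. There are $\TV(\one_A)$ cuts. Of the two points $x$ and $y$, one lies in $A$ and the other lies outside the superlevel set. Therefore $\sigma\log a$ or $-\sigma\log b$ is strictly larger at the inner point. One of these alternatives holds along a sequence $y\to x$, and we assign the cut to it. Say that $p$ cuts are assigned to $a$ and $p'$ to $b$.

Modify $\one_A$ by inserting a ramp between $x$ and $y$ at each cut assigned to $a$. These functions converge to $\one_A$ at every point as $y\to x$, so atoms of $\mu$ cause no difficulty. By \eqref{ramp},
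\[
\sigma(a(A)-\mu(A))\le\tau(p'-p).
\]
In the same way $-\sigma(b(A)-\mu'(A))\le\tau'(p-p')$. Take $j=p'-p$.

In Lemma \ref{First}(iv), the set is a finite union of intervals because $\hat u$ is a step function. Every cut can be assigned to $\hat u$, and there is at least one cut because $G$ is connected. The same argument gives the claim. \qed

\emph{Proof of Proposition \ref{Compare}.} Take $(a,b)=(\hat u_\tau,\hat u_{\tau'})$ for the first claim and $(a,b)=(u_\tau,\hat u_\tau)$ for the second. For a component $A$ in Lemma \ref{Two}, put
\[
\Delta=\int_A|a-b|,\qquad \eta=\sigma(b(A)-M(A)),\qquad\zeta=\sigma\xi(A).
\]
In the first case the lemma reads $\Delta+\eta-\zeta\le j\tau$ and $j\tau'\le\eta-\zeta$. If $j\ge0$, then $\Delta\le0$. If $j\le-1$, then $\Delta\le-\eta+\zeta-\tau$.

In the second case it reads $\Delta+\eta\le j\tau\le\eta-\zeta$. If $j\le0$, then $\Delta\le-\eta$. If $j\ge1$, add $\Delta\le-\zeta$ to $0\le\eta-\zeta-\tau$ to get $\Delta\le\eta-2\zeta-\tau$.

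In every case $\Delta\le|\eta|+2(|\xi(A)|-\tau/2)_+$. Since $M(A)\le b(A)+\int_A|v-b|$, it follows that
\[
\int_A(|a-b|-sb)\le\int_A\Big(2|v-b|-\frac s2b\Big)+2\Big(|\xi(A)|-\frac s4M(A)-\frac\tau2\Big)_+ .
\]
Each $A$ is an interval, or is, apart from its nodes, a disjoint union of members of $\cI_{\rm end}$. Summing over the components for both signs therefore gives
\[
\int(|a-b|-sb)_+\le\int\Big(2|v-b|-\frac s2b\Big)_++2\,\Xi_{s/4}(\tau).
\]
Integrating in $s$ and using \eqref{levels}, we get $H(a,b)\lesssim H(b,v)+\Xi(\tau)$. Both claims follow. \qed

\subsection{Proofs from Section \ref{Rates}}\label{ProofsRates}

Measure distance along each edge by $U$-mass. If $x$ and $y$ are at distance $d<r$, then $W(y,r-d)\subset W(x,r)$. Hence $k$ is $1$-Lipschitz on each closed edge. Let
\[
\cI_\tau=\big\{I:\ U(I)>\tfrac12\textstyle\sup_Ik\ \text{ or }\ \sup_Ik<3\big\}.
\]
By Lemmas \ref{Means} and \ref{UpperTail} below, for fixed $\tau>0$ and $y\ge1$, each of the bounds
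\begin{equation}\label{noise}
\Xi(\tau)\lesssim n/\tau^2+\kappa+y,\qquad Z(\cI_\tau,U+M,0)\lesssim B(\tau)+D(\tau)+y
\end{equation}
holds with probability at least $1-e^{-y}$. We write $\clip$ for projection onto $[0,1]$.

\emph{Proof of Lemma \ref{Fixed}(i).} Apply Lemma \ref{Two} with $a=\hat u$ and $b=u$. Each component $A$ of $\{\sigma(\hat u-u)>su\}$ satisfies $\int_A|\hat u-u|\le|\xi(A)|$. Hence
\[
T_A:=\int_A(|\hat u-u|-2su)_+\le|\xi(A)|-sU(A).
\]
Also $A\ne G$, since $\hat u$ and $u$ have the same integral. Put $b_s=(2|v-u|-su/2)_+$. There are three cases.

If $m\ge2$ and $A$ contains a node, we use
\[
T_A\le|\xi(A)|-\tfrac s2M(A)+\int_Ab_s .
\]
Otherwise $A$ is an interval. If $A\in\cI_\tau$, we use
\[
T_A\le|\xi(A)|-\tfrac s4(U+M)(A)+\int_Ab_s .
\]

In the remaining case, let $x$ maximize $k$ on $\bar A$. Then $k(x)\ge3$ and $U(A)\le k(x)/2$. The window $W=W(x,k(x))$ is thus a neighborhood of $\bar A$ in its edge, and $\osc_W\log u\le k(x)^{-1/2}$. Let $c=(1+s)\sup_Wu$ if $\sigma=1$, and $c=(1-s)\inf_Wu$ if $\sigma=-1$. Then
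\[
su\le\sigma(c-u)\ \text{ on }W,\qquad \sigma(c-u)\le(s+4k^{-1/2})u\ \text{ on }A .
\]
By the first inequality, any component $A'$ of $\{\sigma\hat u>\sigma c\}$ that meets $A$ lies inside $A$. Lemma \ref{First}(iv) gives
\[
\int_{A'}\sigma(\hat u-c)\le|\xi(A')|-\tau+\int_{A'}(|v-u|-su)\le|\xi(A')|-\tfrac s2M(A')-\tau+\int_{A'}b_s .
\]
By the second inequality,
\[
T_A\le\sum_{A'}\int_{A'}\sigma(\hat u-c)+\int_A(4k^{-1/2}-s)_+u .
\]

Summing the three cases over all components and both signs, we obtain
\[
\int(|\hat u-u|-2su)_+\le\Xi_{s/2}(\tau)+Z_{s/4}(\cI_\tau,U+M,0)+\int b_s+\int(4k^{-1/2}-s)_+u .
\]
Integration in $s$ yields $H(\hat u,u)\lesssim\Xi(\tau)+Z(\cI_\tau,U+M,0)+B+D$. Now apply \eqref{noise}. \qed

\emph{Proof of Lemma \ref{Fixed}(ii).} Let $\Lambda$ be a large absolute constant, and take $C_1\ge2\Lambda$. The open edges contain a family $\cJ$ of disjoint intervals of $M$-mass $\Lambda\tau^2\le n/2$, with
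\[
|\cJ|\ge n/(\Lambda\tau^2)-m\ge C_1y/(2\Lambda).
\]
Each count $N(J)$ has variance at least $\Lambda\tau^2/2\ge\Lambda/8$. By the Berry--Esseen theorem we can fix $\Lambda$ so that $\bP(|\xi(J)|\ge4\tau)\ge1/2$. Apply Lemma \ref{LowerTail} with $r_J=\tau^2$ and $\chi_J=\clip(|\xi(J)|/\tau-3)$. With probability at least $1-e^{-c|\cJ|}$, at least a quarter of the intervals have $|\xi(J)|>3\tau$.

On each of these, Lemma \ref{First}(i) gives $|\hat u_{\tau'}(J)-M(J)|\ge\tau$ for every $\tau'\le\tau$. By Cauchy--Schwarz,
\[
\int_J\big(\sqrt{\hat u_{\tau'}}-\sqrt v\big)^2\ge\Big(\sqrt{\hat u_{\tau'}(J)}-\sqrt{M(J)}\Big)^2\ge\frac{\tau^2}{4(\Lambda\tau^2+\tau)}\ge\frac1{4\Lambda+8}.
\]
Thus $L(\tau')\gtrsim|\cJ|$, and it remains to take $C_1$ large. \qed

\emph{Proof of Lemma \ref{Fixed}(iii).}

\emph{Step 1: a family of windows.} Let $r_0\ge4$ be an absolute constant, to be fixed in Step 4. Consider the scales $r=2^ir_0$, $i\ge0$, with $r\le\min\{\tau^2,n/20\}$. At each scale and on each edge, choose a maximal disjoint family of windows $J=W(x,3r)$ with $k(x)<r$. Let $\cJ$ collect all these windows, each labeled by its scale.

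By maximality, $U\{k<r\}$ is at most $12r$ times the number of windows of scale $r$. For each $x$, the first number $2^ir_0$ above $k(x)$ is at most $r_0k(x)$. It is either one of our scales or larger than $\min\{\tau^2,n/20\}$. Therefore
\[
D\lesssim\sum_r r^{-1}U\{k<r\}+n/\tau^2+1\lesssim|\cJ|+y .
\]
For large $C_2$ this gives $|\cJ|\gtrsim C_2y$.

\emph{Step 2: windows that force a loss.} Put $w=|\hat u-u|+|v-u|$. Call a window $J$ of scale $r$ \emph{charged} if $\int_Jw\ge\sqrt r/2$. Since $U(J)\le6r$, a charged window satisfies
\[
\int_J(w-su)_+\ge\frac{\sqrt r}4\qquad\text{for }\ \frac1{24\sqrt{2r}}<s\le\frac1{24\sqrt r}.
\]
Different scales use disjoint ranges of $s$, and windows of one scale do not overlap. So by \eqref{levels},
\begin{equation}\label{charged}
\#\{\text{charged windows}\}\lesssim\int_0^1\!\!\int(w-su)_+\,dx\,ds\lesssim L(\tau)+B(\tau).
\end{equation}

Every window with $\int_J|v-u|\ge\sqrt r/2$ is charged. If $m=1$, this includes every window containing a node, by Lemma \ref{First}(iii), because $u$ is not constant on a window. If $m\ge2$, only $O(\kappa)$ windows contain a node. Let $\cJ'$ consist of the windows that contain no node and have $\int_J|v-u|<\sqrt r/2$.

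\emph{Step 3: a sufficient condition for charging.} Fix $J\in\cJ'$, and use $U$-mass as the coordinate, so that $J=(-3r,3r)$. By Lemma \ref{First}(iii) we may orient $J$ so that $u$ is nondecreasing. Since $k(x)<r$, we have $\log u(r)-\log u(-r)>r^{-1/2}$. Define
\[
\chi_J=\clip\Big(-r^{-1/2}\sup_I\xi(I)-1\Big),
\]
where $I$ ranges over the intervals with $(2r,3r)\subset I\subset(-2r,3r)$. We claim that $J$ is charged whenever $\chi_J>0$.

Suppose first that $\hat u$ is nonincreasing on $(-2r,2r)$, and put $\rho=\hat u/u$. For $z\in(-2r,-r)$ we have $\rho(z)\ge e^{1/\sqrt r}\rho(z+3r)$, so
\[
|\rho(z)-1|+|\rho(z+3r)-1|\ge1-e^{-1/\sqrt r}\ge\frac1{2\sqrt r}.
\]
Integrating in $z$ gives $\int_J|\hat u-u|\ge\sqrt r/2$.

Otherwise Lemma \ref{First}(ii) applies, with right endpoint $3r$. Its function $\phi$ is an average of indicators of the intervals $I$ above, and $\chi_J>0$ forces $\xi(I)<-\sqrt r$ for all of them. Hence
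\[
\int\phi\hat u\le\int\phi\,dN\le\int\phi v-\sqrt r .
\]
So $\int_Jw\ge\sqrt r$, and the claim is proved.

\emph{Step 4: the condition has positive probability.} Let $I_0=(2r,3r)$, and write $I=I'\cup I_0$ with $I'\subset(-2r,2r]$. We have $r/2\le M(I_0)\le2r\le n/10$ and $M(I')\le5r$. Condition on $N(I_0)$, and let $\xi'$ be the conditionally centered counting measure of the observations outside $I_0$. Then
\[
\xi(I)=\xi'(I')+(1-\theta)\,\xi(I_0),\qquad\theta=\frac{M(I')}{n-M(I_0)}\le\frac12 .
\]
By \eqref{maximal} below, there is an absolute constant $C'$ such that $\sup_{I'}|\xi'(I')|\le C'\sqrt r$ with conditional probability at least $1/2$. By Berry--Esseen, we can fix $r_0$ so that $\bP(\xi(I_0)\le-2(C'+2)\sqrt r)\ge2p$ for an absolute constant $p>0$. When both events occur, $\chi_J=1$. Thus $\E\chi_J\ge p$.

\emph{Step 5: conclusion.} For large $C_2$, either a third of $\cJ$ is charged regardless of the sample, or $|\cJ'|\ge|\cJ|/3$. In the second case Lemma \ref{LowerTail} applies to $\cJ'$, since $M(J)\le7r$. In both cases, at least $c|\cJ|$ windows are charged with probability at least $1-e^{-c|\cJ|}$. Then \eqref{charged} gives $L(\tau)+y\gtrsim C_2y$. Take $C_2$ large. \qed

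\emph{Proof of Theorem \ref{Main}.} Fix $y\ge\kappa$. We show that each of the implications
\begin{equation}\label{impl}
n\Psi_n(\tau/n)\le y\ \Longrightarrow\ L(\tau)\lesssim y,\qquad\qquad L(\tau)\le y\ \Longrightarrow\ n\Psi_n(\tau/n)\lesssim y
\end{equation}
holds for all $\tau>1/2$ at once, outside an event of probability $3e^{-y}$.

For the first, let $T=\{\tau:n\Psi_n(\tau/n)\le y\}$. This set is deterministic, and we may assume it is nonempty. Its elements are at least $\tau_0=\sqrt{n/y}$, and by \eqref{noise}, $\Xi(\tau_0)\lesssim y$ outside probability $e^{-y}$. Choose a sequence $\tau_l\in T$ that is eventually at least as large as any given element of $T$. By Lemma \ref{Fixed}(i) and Fatou's lemma, outside probability $2e^{-y}$ we have $L(\tau_l)\lesssim y$ for infinitely many $l$. Proposition \ref{Compare} then gives $L(\tau)\lesssim y$ throughout $T$.

For the second, let $\tau_0=\sqrt{n/(C_1y)}$. If $\tau_0\le1/2$, there is nothing to prove, since $\Psi_n\le6$. Otherwise apply Lemma \ref{Fixed}(ii) and \eqref{noise}. Outside probability $2e^{-y}$, we have $\Xi(\tau_0)\lesssim y$, and every $\tau$ with $L(\tau)\le y$ exceeds $\tau_0$. For such a $\tau$, Proposition \ref{Compare} gives an absolute constant $C_3\ge1$ with
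\begin{equation}\label{down}
B(\tau)+n/\tau^2\le C_3y,\qquad L(\tau')\le C_3y\ \text{ for all }\tau'\in[\tau_0,\tau].
\end{equation}
Now consider the deterministic set
\[
T=\{\tau\ge\tau_0:\ B(\tau)+n/\tau^2\le C_3y,\ \ D(\tau)\ge C_2C_3y\}.
\]
If it is nonempty, choose $\tau_l\in T$ that is eventually at most any given element of $T$. By Lemma \ref{Fixed}(iii) and Fatou's lemma, outside probability $e^{-y}$ we have $L(\tau_l)>C_3y$ for infinitely many $l$. By \eqref{down}, no $\tau$ with $L(\tau)\le y$ can then lie in $T$. Every such $\tau$ therefore has $D(\tau)<C_2C_3y$, which proves the second implication.

Finally, apply \eqref{impl} with $y=2^i(\kappa+t+2)$ for all $i\ge0$. The exceptional probabilities sum to less than $e^{-t}$. For each $\tau$, use the smallest such $y$ that satisfies the premise. \qed

\emph{Proof of Theorem \ref{Tuning}.} Put $\tau_l=n\lambda_l$, so that $n/\tau_l^2=4^l$. By Theorem \ref{Main} and \eqref{noise}, with probability at least $1-e^{-t}$,
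\[
n/\tau^2\lesssim L(\tau)+\kappa+t\ \text{ for all }\tau,\qquad \Xi(\tau_l)\lesssim4^l\ \text{ whenever }4^l\ge\kappa+t+2 .
\]
Work on this event. Given any $\tau$, let $Y=L(\tau)+n/\tau^2+\kappa+t+2$. It suffices to show that $L(n\hat\lambda)\lesssim Y$.

The last grid index has $4^l\ge n$, and $L\le2n$. So we may assume that some grid index has $4^j\ge Y$. Let $j$ be the first one, so that $4^j\le4Y$. For $l\ge j$ we have $\tau_l\le\tau$, and Proposition \ref{Compare} gives $L(\tau_l)\le C'4^l$ with $C'$ absolute. Hence
\[
h^2(\hat f_{\lambda_j},\hat f_{\lambda_l})\le\frac{2C'4^l}n=\frac{2C'}{(n\lambda_l)^2}\qquad(l>j).
\]
If $K^2\ge2C'$, then $\lambda_j$ qualifies in \eqref{rule}, so $\hat\lambda\ge\lambda_j$. The rule then guarantees $h(\hat f_{\hat\lambda},\hat f_{\lambda_j})\le K/(n\lambda_j)$. Consequently $L(n\hat\lambda)\le(4K^2+2C')4^j\lesssim Y$. \qed

\emph{Proof of Corollary \ref{BV}.} We begin with a general estimate. Let $E\subset G$, and let $g$ satisfy $\TV(g)\le V$. Suppose that $\osc_{W(x,r)}g\ge r^{-1/2}$ whenever $x\in E$ and $k(x)<r\le n$. A family of such windows, disjoint within each edge, has at most $V\sqrt r$ members. Taking a maximal family shows that $U(E\cap\{k<r\})\le4Vr^{3/2}$. Therefore
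\begin{equation}\label{var}
\int_E\frac uk\le\frac{U(E)}n+\int_1^n\min\{U(E),4Vr^{3/2}\}\frac{dr}{r^2}\lesssim\frac{U(E)}n+U(E)^{1/3}V^{2/3}.
\end{equation}
Take $E=G$, $g=\log f_\lambda$ and $V_\lambda=\TV(g)$. This gives
\[
\int f_\lambda/k\lesssim n^{-1}+(V_\lambda/n)^{2/3}\le n^{-1}+\lambda V_\lambda+(n\lambda)^{-2}.
\]
By the definition of $f_\lambda$, we have $\KL(f_0,f_\lambda)+\lambda V_\lambda\le\KL(f_0,q)+\lambda\TV(\log q)$. Since $h^2\le\KL$, the first claim follows. The choices $q=f_0$ and $\lambda=n^{-2/3}V^{-1/3}$, together with \eqref{risk}, give the minimax upper bound.

For the lower bound, cut the longest edge into $2J$ equal cells, where $J=\lceil(nV^2)^{1/3}\rceil\le n$. On each of the $J$ consecutive pairs, multiply the uniform density by $(1+\theta,1-\theta)$ or by $(1-\theta,1+\theta)$, with $\theta=c\sqrt{J/n}$. For small $c$, all these densities have log-variation at most $V$. Two that differ on one pair have $\theta^2/(mJ)\lesssim h^2\lesssim c^2/n$. Assouad's lemma gives a risk of order at least $\theta^2/m\asymp(V/n)^{2/3}/m$. \qed

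\emph{Proof of Corollary \ref{Piecewise}.} Let $f_0$ have $\ell$ open monotone pieces. Orient one piece $I$ so that $v$ is nondecreasing, and let $z$ be a primitive of $u-v$ on $I$. By Lemma \ref{First}(i), $\osc z\le2\tau$.

We claim that $z$ is quasi-concave. If not, there is a subinterval $(w_1,w_2)$ on which $z<z(w_1)=z(w_2)$. Then $u$ is nonincreasing there. Indeed, otherwise Lemma \ref{First}(ii) with $w=w_2$ would make an average of the positive numbers $z(w_2)-z(\cdot)$ nonpositive. So $z$ is concave on this subinterval, which is a contradiction.

It follows that $\int_I|u-v|\le4\tau$, and hence $h^2(f_\lambda,f_0)\le2\ell\lambda$. By Lemma \ref{First}(iii), it also follows that $u$ has at most three monotone pieces in $I$.

Let $E_j=\{j\le\log f_\lambda<j+1\}$ and $p_j=\int_{E_j}f_\lambda$. Apply \eqref{var} to $E_j$, with $g$ equal to $\log f_\lambda$ truncated to $[j-1,j+2]$. This $g$ has variation $O(\ell)$, so
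\[
\int f_\lambda/k\lesssim n^{-1}+(\ell/n)^{2/3}\sum_{j\in\mathbb Z}p_j^{1/3}.
\]
It remains to bound the sum uniformly in $\lambda$. For $j\le0$ use $p_j\le e^{j+1}\int_Gdx$.

For $j\ge1$, let $\Phi(x)=x(\log_+x)^\beta$. For small $\epsilon$, the map $g\mapsto g-\epsilon\Phi'(e^g)$ is $1$-Lipschitz on the range of $\log f_\lambda$, so it does not increase variation. Optimality gives $\int\Phi'(f_\lambda)(f_\lambda-f_0)\le0$, and convexity then gives $\int\Phi(f_\lambda)\le\int\Phi(f_0)$. By H\"older's inequality,
\[
\sum_{j\ge1}p_j^{1/3}\le\Big(\int\Phi(f_0)\Big)^{1/3}\Big(\sum_{j\ge1}j^{-\beta/2}\Big)^{2/3}<\infty .
\]
Thus $\Psi_n(n^{-2/3})=O(n^{-2/3})$. Apply Theorem \ref{Main} and \eqref{risk}. \qed

\emph{Proof of Corollary \ref{Examples}.} Constants here may depend on $f_0$. For monotone $f_0$, the density $f_\lambda$ is $f_0$ truncated from above and below, with mass $\lambda$ removed at the top and added at the bottom. Once the two levels meet, it is uniform. To verify this, note that the primitive of $f_\lambda-f_0$ vanishes at both ends, is bounded by $\lambda$, and has modulus $\lambda$ wherever $f_\lambda$ varies. Integration by parts gives $\int g(f_0-f_\lambda)\le\lambda\TV(g)$, with equality at $g=\log f_\lambda$, and this implies optimality in \eqref{uncon}.

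In particular, the bias is bounded away from zero when $\lambda$ is. So we need only evaluate $\Psi_n$ for small $\lambda$ and apply \eqref{risk}.

(i) The bias has order $\lambda^2$, and $f_\lambda$ has one jump of order one, at the same point $x_0$ as $f_0$. So $k(x)\asymp\max\{1,n|x-x_0|\}$, and $\Psi_n\asymp\lambda^2+(n\lambda)^{-2}+n^{-1}\log n$. Take $\lambda=n^{-1/2}$.

(ii) Let $\alpha=\log2/\log3$, and let $d(x)$ be the distance to the Cantor set. The oscillation of the Cantor function within distance $\delta\le1$ of $x$ is $O(\delta^\alpha)$. It vanishes if $\delta\le d(x)$, and has order $\delta^\alpha$ if $\delta\ge2d(x)$. Put $\delta_n=n^{-1/(1+2\alpha)}$. Then $k\gtrsim n\max\{d,\delta_n\}$ everywhere. The reverse bound holds on $[2/9,1/3]$, near which there is no truncation. The set $\{d\le\delta\}$ has length of order $\delta^{1-\alpha}$, also within $[2/9,1/3]$, so
\[
\int f_\lambda/k\asymp n^{-1}\delta_n^{-\alpha}=n^{-\log6/\log12}.
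\]
The truncated ends have length of order $\lambda^{1/(1+\alpha)}$, so the bias is $O(\lambda^{(1+2\alpha)/(1+\alpha)})$. At $\lambda=n^{-3/5}$, the first two terms of $\Psi_n$ are $O(n^{-4/5})$, which is negligible.

(iii) Let $p=\int_0^xf_0=((1+\gamma)/\log(1/x))^\gamma$. Then $|d\log f_0/dp|\lesssim p^{-1-1/\gamma}$, with a matching lower bound for $p\le1/2$. Since $xf_0(x)\le p\gamma/(1+\gamma)$, the top truncation ends at $p\asymp\lambda$ and removes at least a fixed fraction of the mass before that point. So the bias has order $\lambda$. Moreover, the region $p\le C\lambda$ contributes $O(\lambda)$ to $\int f_\lambda/k$.

For $\gamma\le2$ we have $(np^{1+1/\gamma})^{2/3}\le n^{2/3}p$, so $p$ changes by at most a bounded factor across a window of this radius. The derivative bounds then give $k\asymp\max\{1,(np^{1+1/\gamma})^{2/3}\}$ for $C\lambda\le p\le1/4$, and $k\gtrsim n^{2/3}$ for $p>1/4$. Therefore
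\[
\Psi_n(\lambda)\asymp\lambda+(n\lambda)^{-2}+\int_0^1\min\big\{1,(np^{1+1/\gamma})^{-2/3}\big\}\,dp .
\]
The integral has the stated order, and it dominates at $\lambda=n^{-2/3}$. \qed

\subsection{Empirical Process Results}

For any fixed interval $J$, conditioning on $N(J)$ and applying the Dvoretzky--Kiefer--Wolfowitz inequality gives
\begin{equation}\label{maximal}
\E\sup_{I\subset J}\xi(I)^2\lesssim M(J).
\end{equation}

\begin{lemma}\label{Means}
For all $d,\tau>0$,
\[
\E Z(\cI_{\rm all},M,d)\lesssim n/d^2,\qquad \E Z(\cI_{\rm end},M,0)\lesssim\kappa,\qquad \E Z(\cI_\tau,U+M,0)\lesssim B(\tau)+D(\tau).
\]
\end{lemma}

\begin{proof}
\emph{First bound.} Since $Z_s\le2n$, we may assume $d\ge1$. Lay the edges end to end and apply the probability integral transform, so that $M$ becomes Lebesgue measure on $[0,n)$. Every interval is a disjoint union of at most two dyadic cells of each length $2^j$, $j\ge0$, and at most two fragments of unit cells.

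For $1/d\le s\le1$, put $\ell=d/s\ge1$. Give cells of length $2^j$ the threshold
\[
t_j=\frac d{15}\Big(\frac{2^j}\ell\Big)^{1/4}\quad\text{if }2^j\le\ell,\qquad t_j=s2^j\quad\text{if }2^j>\ell,
\]
and give fragments the threshold $t_0$. The thresholds of the pieces of an interval $I$ sum to at most $sM(I)+d$. Hence
\[
Z_s\le\sum_j\sum_{|J|=2^j}(|\xi(J)|-t_j)_++\sum_{|J|=1}(N(J)+1-t_0)_+ ,
\]
where $J$ runs over dyadic cells. Use $(x-t)_+\le x^6/t^5$ and the binomial moment bound $\E\xi(J)^6\lesssim|J|^3$, valid for $|J|\ge1$. This gives
\[
\E Z_s\lesssim n\sum_j4^jt_j^{-5}\lesssim\frac{n\ell^2}{d^5}=\frac n{s^2d^3}.
\]
For $s<1/d$ we have $Z_s\le Z_{1/d}+n/d$, so $\E Z_s\lesssim n/d$. Integrate in $s$.

\emph{Second bound.} A disjoint family has at most one nondegenerate interval at each of the $2m$ edge ends. For one end, let $S_i$ be the supremum of $|\xi(I)|$ over intervals that reach it and have $M(I)\le2^i$. This end contributes at most
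\[
S_0+\sum_{i=1}^{\lceil\log_2n\rceil}\int_0^\infty(S_i-s2^{i-1})_+\,ds=S_0+\sum_{i=1}^{\lceil\log_2n\rceil}2^{-i}S_i^2 .
\]
By \eqref{maximal}, its expectation is $O(\log(en))$.

\emph{Third bound.} Let $Q(x)=\sup_{I\ni x}|\xi(I)|/\max\{M(I),k(x)\}$. Splitting $M(I)$ into dyadic ranges and using \eqref{maximal} gives $\E Q(x)^2\lesssim1/k(x)$. If $U(I)>\frac12\sup_Ik$, then $|\xi(I)|\le2Q(x)(U+M)(I)$ for every $x\in I$. Hence
\[
|\xi(I)|-s(U+M)(I)\le\int_I(2Q-s)_+(u+v).
\]
The other members of $\cI_\tau$ lie in $\{k<3\}$. So
\[
Z(\cI_\tau,U+M,0)\le2\int Q^2(u+v)+(N+M)\{k<3\}.
\]
The right side has expectation $O(\int(u+v)/k)$. Finally, $k\ge1$ and $v\le2u+2(\sqrt v-\sqrt u)^2$.
\end{proof}

\begin{lemma}\label{UpperTail}
For each pair $(\cI,\nu)$ in Lemma \ref{Means}, each $d\ge0$ and each $y\ge1$,
\[
Z(\cI,\nu,8d)\lesssim\E Z(\cI,\nu,d)+y
\]
with probability at least $1-e^{-y}$.
\end{lemma}

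\begin{proof}
We use Talagrand's inequality in the following form \cite{Bousquet}. If a countable class contains $0$ and its members satisfy $|\phi|\le1$ and $M(\phi^2)\le R$, then with probability at least $1-e^{-x}$,
\[
\sup\xi(\phi)\le2\,\E\sup\xi(\phi)+\sqrt{2Rx}+Cx .
\]
Choose finite disjoint families $\{I_{i,s}\}\subset\cI$, with signs, as step functions of $s$. Put
\[
\phi=\int_0^1\sum_i\pm\one_{I_{i,s}}\,ds,\qquad p=\int_0^1\sum_i\big(s\nu(I_{i,s})+d\big)\,ds .
\]
Because $Z_s$ is monotone in $s$, we have $Z:=Z(\cI,\nu,d)=\sup\{\xi(\phi)-p\}$. Endpoints and steps may be restricted to countable dense sets, with the nodes included. For $\cI_\tau$ this uses the continuity of $k$ and the strict inequalities in its definition.

Clearly $|\phi|\le1$. A subset of $[0,1]$ of measure $\theta$ has $\int s\,ds\ge\theta^2/2$, so $M(\phi^2)\le2p$. On the class $\{p\le2^iz\}$ we have $\E\sup\xi(\phi)\le\E Z+2^iz$. Hence $\sup\xi(\phi)\le2\E Z+4\cdot2^iz$ on this class, outside probability $\exp(-c2^iz)$.

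Take $z=Cy$ and a union bound over $i\ge0$. With probability at least $1-e^{-y}$,
\[
Z(\cI,8\nu,8d)=\sup\{\xi(\phi)-8p\}\le2\E Z+4z .
\]
A change of variable in $s$ gives $Z(\cI,\nu,8d)\le8Z(\cI,8\nu,8d)$.
\end{proof}

\begin{lemma}\label{LowerTail}
Let $\cJ$ be a finite deterministic family of intervals with scales $r_J\in\{2^ir_*:i\ge0\}$, where $r_*\ge1/4$. Suppose that intervals of one scale are disjoint and that $M(J)\le\Lambda r_J$. Let $\chi_J\in[0,1]$ be functions of the sample with $\E\chi_J\ge p>0$. Suppose that moving one observation from $x$ to $x'$ changes $\chi_J$ by at most $r_J^{-1/2}(\one_J(x)+\one_J(x'))$. Then
\[
\bP\Big(\sum_J\chi_J<p|\cJ|/2\Big)\le e^{-c|\cJ|},
\]
where $c>0$ depends only on $p$ and $\Lambda$.
\end{lemma}

\begin{proof}
Let $\psi=\sum_Jr_J^{-1/2}\one_J$. At each point this sum is at most a constant times its largest term. So $\psi\lesssim1$ and $M(\psi^2)\lesssim\sum_JM(J)/r_J\le\Lambda|\cJ|$.

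Reveal the observations one at a time. The Doob martingale of $\sum_J\chi_J$ has increments bounded by $b=2\sup\psi$, and its conditional variances sum to at most $R=4M(\psi^2)$. Freedman's inequality \cite{Freedman} bounds the probability of a downward deviation $x$ by $\exp\{-x^2/(2R+2bx)\}$. Take $x=p|\cJ|/2$.
\end{proof}

\end{document}
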